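\documentclass[letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{method}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\symm}{\mathbb S}
\newcommand{\tran}{{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
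\newcommand{\Lp}{\Lambda_{\mathrm p}}
\newcommand{\Ld}{\Lambda_{\mathrm d}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\res}{res}

\title{A linearly convergent first-order method for semidefinite
programming without regularity conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal--dual hybrid gradient (PDHG) method can converge sublinearly on
a semidefinite program (SDP) whose KKT mapping is not metrically
subregular. We show that this obstruction can be removed by enlarging the
KKT system. To every SDP with a KKT point we attach a \emph{deflated} system
of polynomially many equations of degree at most three. Its unknowns are a
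change of basis, a primal--dual pair, and facial reduction certificates.
Every maximally complementary KKT point extends to a solution at which this
system is metrically subregular. We then give a deterministic first-order
method that combines PDHG on barrier problems with gradient steps on the
deflated system. On every SDP with a KKT point, it converges R-linearly to
a maximally complementary KKT point. Strict complementarity, nondegeneracy,
uniqueness, and strict feasibility are not assumed. Finally, three coupled
runs of the method compute the optimal value of an arbitrary SDP. A finite
value is approached R-linearly, even if it is unattained or there is a
duality gap, and an infinite value is reported correctly from some step on.
The constants in these rates depend on the instance and are not estimated.
\end{abstract}

\section{Introduction}

First-order methods are attractive for large semidefinite programs (SDPs)
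because they need only products with the constraint operator and spectral
computations on the matrix variable. Their known linear rates, however,
require the SDP to be regular in some sense. This paper asks whether
regularity is needed for a linear rate at all.

We work with the pair
\begin{equation}\label{eq:sdp}
\begin{array}{lll}
\text{Primal:}&\text{minimize}&\ip{C}{X}\\
&\text{subject to}&\cA X=b\\
&&X\succeq0
\end{array}\qquad\quad
\begin{array}{lll}
\text{Dual:}&\text{maximize}&b^\tran y\\
&\text{subject to}&\cA^*y+S=C\\
&&S\succeq0,
\end{array}
\end{equation}
where $C$, $X$, $S$ lie in the space $\symm^n$ of real symmetric matrices,
$b,y\in\R^m$, and $\cA\colon\symm^n\to\R^m$ is linear with adjoint $\cA^*$.
The primal--dual hybrid gradient (PDHG) method \cite{CP11} for this pair is
\begin{equation}\label{eq:pdhg}
X_{k+1}=\Pi_{\symm^n_+}\big(X_k-\tau(C-\cA^*y_k)\big),\qquad
y_{k+1}=y_k+\sigma\big(b-\cA(2X_{k+1}-X_k)\big),
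\end{equation}
where $\Pi_{\symm^n_+}$ projects onto the positive semidefinite cone.

Jiang \cite{Jia26} proved that \eqref{eq:pdhg} converges linearly,
uniformly near a KKT point, exactly when the KKT mapping is metrically
subregular there. Strict complementarity at the point is sufficient.
The same paper gives a $3\times3$ SDP with a unique KKT point at which
subregularity fails, together with PDHG sequences whose error is of order
$k^{-1/2}$. Since subregularity does not involve the stepsizes, no
admissible fixed choice of them restores a uniform linear rate.
Ding and Yang \cite{DY26} modified PDHG so that it converges linearly
whenever a strictly complementary solution exists. With a small shift, their
method reaches a maximally complementary solution also when none exists,
but their linear rate does not cover that case. Unlike a linear program, an
SDP need not have a strictly complementary solution. The distance to the
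solution set can then be as large as the $2^d$th root of the residual,
where $d$ is the singularity degree \cite{Stu00,Pat26}.

\paragraph{Contributions.}
We obtain a linear rate without any regularity condition, in three steps.
\begin{itemize}
\item \textit{Metric subregularity can always be restored.}
For every SDP with a KKT point we construct a deflated KKT mapping $\Phi$,
a polynomial map of degree at most three. Its variables are one $n\times n$
matrix and at most $(g+1)(g+4)/2$ copies of the primal and dual variables.
Here $g=n-\rank X_\star-\rank S_\star$ for a maximally complementary
solution. Every maximally complementary KKT point extends to a zero at
which $\Phi$ is metrically subregular (Theorem~\ref{thm:msr}). Near that
zero, the distance to the KKT set is at most a multiple of $\|\Phi\|$,
whatever the singularity degree.

\item \textit{Linear convergence on every SDP with a KKT point.}
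We give a deterministic method that uses PDHG on barrier problems to
initialize gradient steps on $\|\Phi\|^2$. Besides the data, it needs only an
upper bound on $\|\cA\|$, and it solves no linear system involving $\cA$.
If a KKT point exists, the method converges R-linearly to a maximally
complementary one, together with certificates of maximality
(Theorem~\ref{thm:main}). After finitely many steps it is a fixed iteration
with a constant stepsize and $O((g+1)^2)$ applications of $\cA$ and $\cA^*$
per step.

\item \textit{The optimal value of an arbitrary SDP.}
The method tolerates geometrically decaying errors in the data, so one run
can supply the data of another. Three such runs estimate the primal optimal
value with no assumption on $(\cA,b,C)$. If the value is finite, the
estimates converge R-linearly. If it is infinite, they are eventually equal
to it (Theorem~\ref{thm:all}). This covers duality gaps, unattained optima,
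and weak infeasibility.
\end{itemize}
These results concern a new method; the iteration \eqref{eq:pdhg} itself
remains sublinear on the example of \cite{Jia26}. They are also asymptotic.
We bound neither the rate constants nor the time needed to reach the linear
regime, and we make no claim about polynomial complexity or practical
performance.

\paragraph{Outline.}
Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:prelim} collects preliminaries.
Section~\ref{sec:msr} constructs the deflated mapping and proves its
subregularity. Section~\ref{sec:linear} presents and analyzes the method.
Section~\ref{sec:example} works out the deflation for the sublinear
example. Section~\ref{sec:all} treats arbitrary SDPs, and
Section~\ref{sec:conclusion} lists open questions.

\section{Related work}\label{sec:related}

\paragraph{Linear convergence of first-order methods.}
Local linear rates for the alternating direction method of multipliers and
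for PDHG are known under metric subregularity \cite{HSZ18,Jia26} and under
strict complementarity of the limit \cite{KJY25,Jia26,DLY26}.
Error bounds and rates for exact Boolean moment relaxations are obtained in
\cite{Kan26}, and slow regions are studied in \cite{KY26}.
The closest result to Theorem~\ref{thm:main} is \cite[Theorem~2]{DY26},
which assumes that a strictly complementary solution exists.
First-order methods have been applied to barrier problems before
\cite{LMYZ21,JV22}. In our method the barrier parameter is decreased only
finitely many times. One can also make an interior-point method matrix-free
by running conjugate gradients to termination. That argument uses exact
arithmetic on systems whose condition numbers may diverge, whereas our
final iteration is stable under errors in every step
(Proposition~\ref{prop:local}).

\paragraph{Facial reduction.}
Facial reduction is due to Borwein and Wolkowicz \cite{BW81}, and
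Sturm \cite{Stu00} related its length to H\"older error bounds.
Certificates that take a staircase form after a change of basis appear in
\cite{LP15}. Pataki \cite{Pat26} certifies maximal complementarity by a
primal and a dual facial reduction sequence in a common basis.
Our Lemma~\ref{lem:cert} is this certificate argument. What we add is a
choice of zero patterns and certificates for which the defining equations
satisfy a Lipschitz error bound, with the basis among the unknowns.
Section~\ref{sec:all} uses the double facial reduction of Louren\c{c}o,
Muramatsu, and Tsuchiya \cite{LMT21}, who solve arbitrary SDPs with an exact
oracle for strictly feasible ones. A first-order approach to detecting
pathological conic programs is given in \cite{LRY19}.

\paragraph{The central path.}
Sremac, Woerdeman, and Wolkowicz \cite{SWW17,SWW21} use perturbed
log-determinant paths to find minimal faces and to relate eigenvalue decay
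to singularity degree. Da Cruz Neto, Ferreira, and Monteiro \cite{CFM05}
analyze a class of SDPs whose degenerate blocks are of order $\sqrt\mu$, and
show that the central path is then analytic in $\mu^{1/4}$.
Basu and Mohammad-Nezhad \cite{BM23} prove analyticity in some root of $\mu$
for strictly feasible pairs. Such reparametrizations lead to superlinear
interior-point methods \cite{MST26}. We need a scaling lemma of this type as
a tool, and prove the required version in Lemma~\ref{lem:scaling}.

\paragraph{Deflation.}
In numerical algebraic geometry, deflation regularizes a singular solution
by adding equations and unknowns \cite{LVZ06,HW13}. The general procedures
are recursive, and each round can double the size of the system. The
principle that fixing the degeneracy structure removes ill-conditioning goes
back to Kahan \cite{Kah72}. Homotopy methods are applied to SDP in
\cite{HLMZ21}, and \cite{KNZ24} certifies degenerate feasibility problems
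through polynomial systems. Our initialization by interpolation is the
power series endgame of \cite{MSW92}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We use $\|\cdot\|$ for the Euclidean norm of vectors, the Frobenius norm of
matrices, the resulting norms on product spaces, and the operator norm of
linear maps between these spaces. The spectral norm of a matrix is
$\|\cdot\|_2$, and $M[I]$ is the principal submatrix of $M$ with index
set~$I$. A sequence converges \emph{R-linearly} to $x$ if
$\|x_k-x\|\le c\rho^k$ for some $c$ and $\rho\in(0,1)$.
The letter $c$ and the symbol $O(\cdot)$ denote constants that may depend on
the SDP and change from line to line. Throughout, $L,\tau,\sigma>0$ are fixed
and satisfy
\[
\|\cA\|\le L,\qquad \tau\sigma L^2<1.
\]

We use one fact from real algebraic geometry, a consequence of the Puiseux
expansion \cite[Chapters~2--3]{BPR06}. A semialgebraic function
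$f\colon(0,1]\to\R$ either vanishes near $0$, or $f(\mu)/\mu^a$ has a finite
nonzero limit as $\mu\downarrow0$ for some rational $a$. In particular, a
bounded semialgebraic function has a limit at $0$.

\subsection{Problem setting}

The \emph{slack} of $y$ is $S=C-\cA^*y$. The KKT set is
\[
\cZ_\star=\{(X,y)\mid \cA X=b,\ X\succeq0,\ S\succeq0,\ \ip{X}{S}=0\}.
\]
The following assumption is in force until the end of
Section~\ref{sec:linear}. We do not require $\cA$ to be surjective.

\begin{assumption}\label{asp:kkt}
The set $\cZ_\star$ is nonempty.
\end{assumption}

The KKT set is then the product of the primal and dual optimal sets, so
$\ip{X}{S'}=0$ for any two KKT points $(X,y)$ and $(X',y')$.
A KKT point $(X,y)$ is \emph{maximally complementary} if
$\Range X'\subseteq\Range X$ and $\Range S'\subseteq\Range S$ for every KKT
point $(X',y')$. Such points exist by convexity. They share the value
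\[
g=n-\rank X-\rank S,
\]
and a strictly complementary solution exists exactly when $g=0$.

A map $\Phi$ between Euclidean spaces is \emph{metrically subregular} at a
zero $u_\star$ if there is $\kappa>0$ such that
$\dist(u,\Phi^{-1}(0))\le\kappa\|\Phi(u)\|$ for all $u$ near $u_\star$.

\subsection{The central path and PDHG}\label{sec:path}

The first lemma is standard.

\begin{lemma}\label{lem:center}
Let $\cL\subseteq\symm^n$ be a subspace, $X^\circ,S^\circ\succ0$, and
$\mu>0$. There is a unique $X\succ0$ with $X\in X^\circ+\cL$ and
$\mu X^{-1}\in S^\circ+\cL^\perp$.
\end{lemma}
\begin{proof}
These are the optimality conditions for minimizing
$\ip{S^\circ}{X}-\mu\log\det X$ over $X^\circ+\cL$. This function is strictly
convex and has compact sublevel sets.
\end{proof}

Take a KKT point $(X',y')$ and apply the lemma with $\cL=\Null\cA$,
$X^\circ=X'+\mu I$, and $S^\circ=S'+\mu I$. It follows that the system
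\begin{equation}\label{eq:path}
\cA X=b+\mu\cA I,\qquad \cA^*y+S=C+\mu I,\qquad S=\mu X^{-1}\succ0,
\qquad y\in\Range\cA
\end{equation}
has a unique solution $(X(\mu),y(\mu),S(\mu))$ for every $\mu>0$.
This \emph{central path} is semialgebraic in $\mu$.

\begin{lemma}\label{lem:bounds}
The central path is bounded on $(0,1]$, and $X(\nu)\preceq cX(\mu)$ for all
$0<\nu\le\mu\le1$.
\end{lemma}
\begin{proof}
Suppose $X^\circ-X(\mu)\in\Null\cA$ and $S^\circ-S(\mu)\in\Range\cA^*$.
These differences are orthogonal, so
\[
\ip{X(\mu)}{S^\circ}+\ip{X^\circ}{S(\mu)}=n\mu+\ip{X^\circ}{S^\circ}.
\]
The choice $(X^\circ,S^\circ)=(X'+\mu I,S'+\mu I)$ gives
$\tr(X(\mu)+S(\mu))\le n+\tr(X'+S')+n\mu$. Since $\cA^*$ is injective on
$\Range\cA$, the vector $y(\mu)$ is bounded too.
Now choose $X^\circ=X(\nu)+(\mu-\nu)I$ and $S^\circ=S(\nu)+(\mu-\nu)I$.
The right-hand side is $O(\mu)$, and the left-hand side is at least
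$\ip{X(\nu)}{S(\mu)}=\mu\tr(X(\mu)^{-1}X(\nu))$. This proves the second claim.
\end{proof}

Points of the path can be computed by PDHG with a smoothed projection:
\begin{equation}\label{eq:bpdhg}
\begin{aligned}
Z&=X-\tau(C+\mu I-\cA^*y),\\
X_+&=\tfrac12\big(Z+(Z^2+4\tau\mu I)^{1/2}\big),\\
y_+&=y+\sigma\big(b+\mu\cA I-\cA(2X_+-X)\big).
\end{aligned}
\end{equation}
A step costs the same as one of \eqref{eq:pdhg}. Since $X_+\succ0$ and
$X_+-\tau\mu X_+^{-1}=Z$, it reads $F_\mu(z_+)+P(z_+-z)=0$, where $z=(X,y)$ and
\[
F_\mu(X,y)=\begin{bmatrix}C+\mu I-\cA^*y-\mu X^{-1}\\ \cA X-b-\mu\cA I\end{bmatrix}
\quad(X\succ0),\qquad
P=\begin{bmatrix}\tau^{-1}\Id&\cA^*\\ \cA&\sigma^{-1}\Id\end{bmatrix}\succ0.
\]
Thus \eqref{eq:bpdhg} is the proximal point method in the $P$-metric
\cite{HY12} for the maximal monotone map $F_\mu$, which vanishes at
$(X(\mu),y(\mu))$. The step is nonexpansive in the $P$-norm. The iterates
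converge to a zero of $F_\mu$, and they still do so if errors with summable
norms are added \cite[Theorem~1]{Roc76}. In particular,
\[
\res_\mu(X,y):=\|F_\mu(X,y)\|
\]
tends to zero along the iterates. Note also that $y_+-y\in\Range\cA$.

\begin{lemma}\label{lem:accuracy}
There is $c$ such that, for all sufficiently small $\mu>0$, every pair with
$X\succ0$ and $\res_\mu(X,y)+\dist(y,\Range\cA)\le2\mu^3$ satisfies
\[
(1-c\mu)X(\mu)\preceq X\preceq(1+c\mu)X(\mu),\qquad \|y-y(\mu)\|\le c\mu.
\]
\end{lemma}
\begin{proof}
Put $H=X-X(\mu)$ and $K=\mu X^{-1}-S(\mu)$. Then $H$ is within $O(\mu^3)$ of
$\Null\cA$, and $K$ is within $O(\mu^3)$ of $\Range\cA^*$. Hence
$|\ip{H}{K}|\le c\mu^3(\|H\|+\|K\|)$.
Let $\theta_1,\ldots,\theta_n>0$ be the eigenvalues of $X(\mu)^{-1}X$, and put
$\Sigma=\sum_i(\theta_i+\theta_i^{-1}-2)$. Expanding gives
$\ip{H}{K}=-\mu\Sigma$. Since $\theta_i^{\pm1}\le\Sigma+2$ and the path is
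bounded, $\|H\|+\|K\|\le c(\Sigma+1)$. Therefore
$\Sigma\le c\mu^2(\Sigma+1)$, which gives $\Sigma=O(\mu^2)$ and
$\theta_i=1+O(\mu)$. This is the first claim. It implies $K=O(\mu)$, so
$\cA^*(y-y(\mu))=O(\mu)$, and the second claim follows.
\end{proof}

\section{Metric subregularity of the deflated KKT mapping}\label{sec:msr}

We first define the mapping and state the theorem. The proof then has three
parts: suitable zeros certify optimality, a positivity argument controls the
linearization at such zeros, and the central path shows that they exist.

\subsection{The deflated mapping}

An \emph{exponent vector} is a rational vector $w$ with
$0\le w_1\le\cdots\le w_n\le1$. Its \emph{blocks} are the sets
$I_a=\{i\mid w_i=a\}$. The \emph{level} of the matrix position $(i,j)$ is
$(w_i+w_j)/2$. For $\omega\in\R$, let $\cF_\omega$ be the space of symmetric
matrices supported on positions of level $\omega$, and let $\Pi_\omega$ be
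the orthogonal projector onto it. Both are zero if there is no such position.
The symbols $\cF_{\le\omega}$, $\cF_{\ge\omega}$, $\Pi_{<\omega}$, and so on
have the analogous meaning. Put
\[
\Lambda=\{0,1\}\cup\{(w_i+w_j)/2\mid 1\le i,j\le n\},\qquad
\Lp=\Lambda\setminus\{1\},\qquad \Ld=\Lambda\setminus\{0\}.
\]

The variable of the deflated system is
\[
u=\big(T,\ (U^\omega)_{\omega\in\Lp},\ (y^\omega)_{\omega\in\Ld}\big),\qquad
T\in\R^{n\times n},\quad U^\omega\in\cF_{\le\omega},\quad y^\omega\in\R^m,
\]
where the superscripts are labels. Set $b^0=b$ and $C^1=C$, and let all
other $b^\omega$ and $C^\omega$ be zero. With
\[
X^\omega=TU^\omega T^\tran,\qquad S^\omega=C^\omega-\cA^*y^\omega,\qquad
V^\omega=T^\tran S^\omega T,
\]
the \emph{deflated KKT mapping} is
\begin{equation}\label{eq:Phi}
\Phi_w(u)=\Big((\cA X^\omega-b^\omega)_{\omega\in\Lp},\
(\Pi_{<\omega}V^\omega)_{\omega\in\Ld}\Big).
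\end{equation}
We write $\Phi$ when $w$ is clear. The primal--dual pair contained in $u$ is
$z(u)=(X^0,y^1)$.

\begin{definition}\label{def:zeros}
The \emph{pivots} of $u$ are the matrices $U^a[I_a]$ with $a<1$ and
$V^a[I_a]$ with $a>0$, where $a$ runs over the entries of $w$.
A zero $u$ of $\Phi$ with $T$ nonsingular is \emph{certifying} if all its
pivots are positive definite. It is \emph{centered} if there is $W\succ0$ with
\begin{equation}\label{eq:centered}
\Pi_\omega U^\omega=\Pi_\omega W\quad(\omega\in\Lp),\qquad
\Pi_\omega V^\omega=\Pi_\omega W^{-1}\quad(\omega\in\Ld).
\end{equation}
\end{definition}

A centered zero is certifying, because its pivots are principal submatrices
of $W$ and $W^{-1}$. Every zero close enough to a certifying zero is also
certifying.

\begin{theorem}[Deflation restores metric subregularity]\label{thm:msr}
Suppose Assumption~\ref{asp:kkt} holds. There is an exponent vector $w$,
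with $|\Lp|=|\Ld|\le(g+1)(g+4)/2$, for which the following statements about
a pair $z$ are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $z$ is a maximally complementary KKT point.
\item $z=z(u_\star)$ for a centered zero $u_\star$ of $\Phi_w$.
\item $z=z(u_\star)$ for a certifying zero $u_\star$ at which $\Phi_w$ is
metrically subregular.
\end{enumerate}
For $u_\star$ as in (b) or (c), there is $c$ such that
\begin{equation}\label{eq:eb}
\dist(z(u),\cZ_\star)\le c\,\|\Phi_w(u)\|\qquad\text{for all $u$ near $u_\star$.}
\end{equation}
\end{theorem}

\subsection{Certifying zeros}

\begin{lemma}\label{lem:cert}
Let $w$ be any exponent vector and $u$ a certifying zero of $\Phi_w$.
Then $z(u)$ is a maximally complementary KKT point, and
$|\Lp|=|\Ld|\le(g+1)(g+4)/2$.
\end{lemma}
\begin{proof}
After the substitution $X\mapsto TXT^\tran$ in \eqref{eq:sdp}, we may assume
$T=I$. The matrix $U^0$ is supported on $I_0\times I_0$ and positive definite
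there. The same holds for $V^1$ and $I_1$. (A matrix is zero if its block is
empty.) Since $\cA U^0=b$ and $V^1$ is the slack of $y^1$, the pair $z(u)$ is
a KKT point.

Let $(X,y)$ be any KKT point. Then $\ip{X}{V^1}=\ip{U^0}{S}=0$.
For $a\in\Lambda$ with $0<a<1$, we have $V^a\in\Range\cA^*\cap\cF_{\ge a}$ and
$U^a\in\Null\cA\cap\cF_{\le a}$, so
\[
\ip{X}{V^a}=\ip{U^0}{V^a}=0,\qquad \ip{U^a}{S}=\ip{U^a}{V^1}=0.
\]
If $X\ne0$, let $a$ be the largest exponent with $X[I_a]\ne0$.
Since $X\succeq0$, its rows with $w_i>a$ vanish. Its nonzero entries outside
$I_a\times I_a$ therefore have level below $a$. If $a>0$, we get
$\ip{X}{V^a}=\ip{X[I_a]}{V^a[I_a]}>0$, a contradiction. Hence
$\Range X\subseteq\Range U^0$. The same argument with the smallest $a$ such
that $S[I_a]\ne0$ shows that $\Range S\subseteq\Range V^1$.

It follows that exactly $g$ entries of $w$ lie in $(0,1)$. Each element of
$\Lambda$ is thus the mean of two, possibly equal, members of a set of at most
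$g+2$ numbers. So $|\Lambda|-1\le(g+2)(g+3)/2-1=(g+1)(g+4)/2$.
\end{proof}

\subsection{Linearization at a centered zero}

Call $G\in\R^{n\times n}$ \emph{block upper triangular} if $G_{ij}=0$
whenever $w_i>w_j$. For such $G$, the maps $U\mapsto GUG^\tran$ and
$U\mapsto GU+UG^\tran$ preserve each $\cF_{\le\omega}$. Likewise,
$V\mapsto G^\tran VG$ and $V\mapsto G^\tran V+VG$ preserve each
$\cF_{\ge\omega}$. The equations can therefore determine $T$ at best up to a
block upper triangular factor on the right. The next lemma is the main step.
It says that the linearized equations already determine $T$ to this extent.

For a direction $h=(T\xi,(\dot U^\omega),(\dot y^\omega))$, with
$\dot U^\omega\in\cF_{\le\omega}$, put
\[
H^\omega=\xi U^\omega+U^\omega\xi^\tran+\dot U^\omega,\qquad
K^\omega=T^\tran(\cA^*\dot y^\omega)T.
\]
The equation $\Phi'(u)h=0$ then reads
\begin{equation}\label{eq:lin}
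\cA(TH^\omega T^\tran)=0\quad(\omega\in\Lp),\qquad
\Pi_{<\omega}K^\omega=\Pi_{<\omega}(\xi^\tran V^\omega+V^\omega\xi)
\quad(\omega\in\Ld).
\end{equation}

\begin{lemma}\label{lem:rigid}
If $u$ is a centered zero and $\Phi'(u)h=0$, then $\xi$ is block upper
triangular.
\end{lemma}
\begin{proof}
Suppose not, and let $\delta>0$ be the largest value of $(w_i-w_j)/2$ among
the nonzero entries $\xi_{ij}$. Let $\eta$ keep the entries of $\xi$ with
$(w_i-w_j)/2=\delta$ and be zero elsewhere. Then $\eta$ is nonzero and
strictly lower triangular. With $W$ as in \eqref{eq:centered}, define
\[
M=\eta W+W\eta^\tran,\qquad
\widetilde M=\eta^\tran W^{-1}+W^{-1}\eta=W^{-1}MW^{-1}.
\]
The map $U\mapsto\eta U+U\eta^\tran$ raises levels by exactly $\delta$, and
$V\mapsto\eta^\tran V+V\eta$ lowers them by exactly $\delta$. So for
$\omega\in\Lambda$,
\begin{equation}\label{eq:M}
\begin{aligned}
\Pi_\omega M&=\eta(\Pi_{\omega-\delta}W)+(\Pi_{\omega-\delta}W)\eta^\tran,\\
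\Pi_\omega\widetilde M&=\eta^\tran(\Pi_{\omega+\delta}W^{-1})
+(\Pi_{\omega+\delta}W^{-1})\eta.
\end{aligned}
\end{equation}

We claim that $\ip{\Pi_\omega M}{\Pi_\omega\widetilde M}=0$.
If $\omega-\delta$ or $\omega+\delta$ is not in $\Lambda$, one of the two
factors vanishes. Otherwise $\omega-\delta\in\Lp$ and $\omega+\delta\in\Ld$,
and we consider $H^{\omega-\delta}$ and $K^{\omega+\delta}$.

Both $U^{\omega-\delta}$ and $\dot U^{\omega-\delta}$ lie in
$\cF_{\le\omega-\delta}$, and $\xi-\eta$ raises levels by less than $\delta$.
With \eqref{eq:centered} and \eqref{eq:M}, this gives
\[
H^{\omega-\delta}\in\cF_{\le\omega},\qquad
\Pi_\omega H^{\omega-\delta}=\Pi_\omega M.
\]
By \eqref{eq:lin}, $K^{\omega+\delta}$ agrees with
$\xi^\tran V^{\omega+\delta}+V^{\omega+\delta}\xi$ on all levels up to and
including $\omega$. Since $V^{\omega+\delta}\in\cF_{\ge\omega+\delta}$, we
obtain in the same way
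\[
K^{\omega+\delta}\in\cF_{\ge\omega},\qquad
\Pi_\omega K^{\omega+\delta}=\Pi_\omega\widetilde M.
\]
The supports of the two matrices meet only at level $\omega$. Hence
\[
\ip{\Pi_\omega M}{\Pi_\omega\widetilde M}
=\ip{H^{\omega-\delta}}{K^{\omega+\delta}}
=\ip{\cA(TH^{\omega-\delta}T^\tran)}{\dot y^{\omega+\delta}}=0,
\]
which proves the claim.

Summing over $\omega$ gives
$\|W^{-1/2}MW^{-1/2}\|^2=\ip{M}{\widetilde M}=0$. Thus $M=0$, which means
that $W^{-1/2}\eta W^{1/2}$ is skew-symmetric. This matrix is also nilpotent,
so it is zero. This contradicts $\eta\ne0$.
\end{proof}

The proof under strict complementarity in \cite[Lemma~5.2]{Jia26} also turns
the orthogonality of $\Null\cA$ and $\Range\cA^*$ into a vanishing sum of
squares. Here no single pair of equations need give a definite form. The sum
of squares appears only after the pairings at all levels have been added.

\begin{lemma}\label{lem:subreg}
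The mapping $\Phi$ is metrically subregular at every centered zero.
\end{lemma}
\begin{proof}
Let $u_\star=(T,(U^\omega),(y^\omega))$ be centered, and put
$\cN=\Null\Phi'(u_\star)$. For $h\in\cN$, Lemma~\ref{lem:rigid} and
\eqref{eq:lin} give $H^\omega\in\cF_{\le\omega}$ and
$K^\omega\in\cF_{\ge\omega}$. For small $h\in\cN$, the matrix $G=I+\xi$ and
its inverse are block upper triangular, and we define
\[
\psi(h)=\Big(TG,\ \big(G^{-1}(U^\omega+H^\omega)G^{-\tran}\big)_{\omega},\
(y^\omega+\dot y^\omega)_\omega\Big).
\]
At $\psi(h)$, the matrices $X^\omega$ and $V^\omega$ are replaced by
$T(U^\omega+H^\omega)T^\tran$ and $G^\tran(V^\omega-K^\omega)G$.
The first is mapped to $b^\omega$ by $\cA$, and the second lies in
$\cF_{\ge\omega}$. Hence $\Phi(\psi(h))=0$.

The map $\psi$ is smooth, and $\psi(h)=u_\star+h+O(\|h\|^2)$. By the inverse
function theorem, every $u$ near $u_\star$ can be written as $u=\psi(h)+e$
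with $h\in\cN$ and $e\in\cN^\perp$, both tending to zero as $u\to u_\star$.
Continuity of $\Phi'$ gives
\[
\Phi(u)=\Phi(u)-\Phi(\psi(h))=\Phi'(u_\star)e+o(\|e\|).
\]
Since $\Phi'(u_\star)$ is injective on $\cN^\perp$, we conclude that
$\dist(u,\Phi^{-1}(0))\le\|e\|\le\kappa\|\Phi(u)\|$ for some $\kappa$ and all
$u$ near $u_\star$.
\end{proof}

\subsection{Existence of centered zeros}

We obtain a centered zero from the expansion of the central path. For an
exponent vector $w$, let $D_\mu=\diag(\mu^{w_1/2},\ldots,\mu^{w_n/2})$, and let
$q(w)$ be the least positive integer $q$ such that all $qw_i/2$ are integers.

\begin{lemma}\label{lem:scaling}
There are an exponent vector $w=w_\star$, an orthogonal matrix $Q_\star$, and
$W\succ0$ such that
\[
W(\mu):=D_\mu^{-1}Q_\star^\tran X(\mu)Q_\star D_\mu^{-1}\to W
\qquad\text{as }\mu\downarrow0.
\]
Moreover, for $q=q(w_\star)$, the function $t\mapsto W(t^q)$ extends
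analytically to a neighborhood of $t=0$.
\end{lemma}
\begin{proof}
\textit{The exponents.}
Since $X(\mu)$ and $S(\mu)=\mu X(\mu)^{-1}$ are bounded, we have
$c^{-1}\mu I\preceq X(\mu)\preceq cI$. For each $v\ne0$ there is therefore a
rational $e(v)\in[0,1]$ such that $\mu^{-e(v)}v^\tran X(\mu)v$ has a finite
positive limit. The sets $\cE_a=\{0\}\cup\{v\mid e(v)\ge a\}$ are nested, and
they are subspaces by the triangle inequality for $\|X(\mu)^{1/2}v\|$.
Hence $e$ takes finitely many values. Choose an orthonormal basis
$v_1,\ldots,v_n$ such that $w_i=e(v_i)$ is nondecreasing and each $\cE_a$ is
spanned by the $v_i$ with $w_i\ge a$. Let $Q_\star$ have these columns. We
change coordinates so that $Q_\star=I$.

\textit{The limit.}
The matrix $W(\mu)$ is positive definite with bounded diagonal. It is
therefore bounded and, being semialgebraic, has a limit $W\succeq0$.
A nonzero vector $v$ supported on one block $I_a$ has $e(v)=a$, so
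$v^\tran Wv>0$. Lemma~\ref{lem:bounds} gives $X(\mu/2)\preceq cX(\mu)$.
Scaling by $D_\mu^{-1}$ and passing to the limit, we get
\[
D_{1/2}WD_{1/2}\preceq cW.
\]
Thus $\Null W$ is invariant under $D_{1/2}$. If it were nonzero, it would
contain an eigenvector of $D_{1/2}$. Such a vector is supported on one block,
and we have excluded this. Hence $W\succ0$.

\textit{Analyticity.}
For a position $(i,j)$ of level $\omega$,
\begin{equation}\label{eq:entries}
X(\mu)_{ij}=\mu^{\omega}W(\mu)_{ij},\qquad
S(\mu)_{ij}=\mu^{1-\omega}\big(W(\mu)^{-1}\big)_{ij}.
\end{equation}
So the path converges to a KKT point with $X_\star=\Pi_0W$ and
$S_\star=\Pi_1W^{-1}$.

Put $\mu=t^q$. Build a basis of $\Null\cA$ by successively extending bases
of $\Null\cA\cap\cF_{\le\omega}$ for increasing $\omega\in\Lambda$. If the
basis element $B$ is added at level $\omega$, then
$\mu^\omega D_\mu^{-1}BD_\mu^{-1}$ is a polynomial in $t$ with value
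$\Pi_\omega B$ at $t=0$. By construction, these values are linearly
independent. The orthogonal projector $\cP(t)$ onto
$D_\mu^{-1}(\Null\cA)D_\mu^{-1}$ therefore extends analytically to $t=0$.

We have $X(\mu)-X_\star-\mu I\in\Null\cA$ and
$S(\mu)-S_\star-\mu I\in\Range\cA^*$. After scaling, this says that
$Y=W(\mu)$ solves
\[
(\Id-\cP(t))\big(Y-X_\star-\mu D_\mu^{-2}\big)
-\cP(t)\big(Y^{-1}-S_\star-D_\mu^2\big)=0.
\]
The matrices $\mu D_\mu^{-2}$ and $D_\mu^2$ are polynomials in $t$, so the
left-hand side is analytic near $(t,Y)=(0,W)$. Its derivative in $Y$ at that
point is $H\mapsto(\Id-\cP(0))H+\cP(0)(W^{-1}HW^{-1})$. If this expression
vanishes, both terms vanish. Then $\ip{H}{W^{-1}HW^{-1}}=0$, so $H=0$.
The analytic implicit function theorem completes the proof.
\end{proof}

By \eqref{eq:entries} and \eqref{eq:path}, the functions $X(t^q)$, $S(t^q)$,
and $y(t^q)$ extend analytically to $t=0$. Denote their coefficients of
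$t^l$ by $X^{[l]}$, $S^{[l]}$, and $y^{[l]}$.

\begin{lemma}\label{lem:exist}
Let $w=w_\star$ and $Q=Q_\star O$, where $O$ is orthogonal and block diagonal
with respect to the blocks of $w$. Then
\begin{equation}\label{eq:ustar}
T=Q,\qquad U^\omega=Q^\tran X^{[q\omega]}Q,\qquad y^\omega=y^{[q(1-\omega)]}
\end{equation}
is a centered zero of $\Phi_w$.
\end{lemma}
\begin{proof}
The indices $q\omega$ for $\omega\in\Lp$ and $q(1-\omega)$ for $\omega\in\Ld$
are integers in $[0,q)$. Comparing these coefficients in \eqref{eq:path} gives
$\cA X^\omega=b^\omega$ and $S^\omega=S^{[q(1-\omega)]}$.
If $O=I$, comparing coefficients in \eqref{eq:entries} gives
$U^\omega\in\cF_{\le\omega}$, $V^\omega\in\cF_{\ge\omega}$, and
\eqref{eq:centered}. Congruence by a general $O$ commutes with every
$\Pi_\omega$, so the same holds with $O^\tran WO$ in place of $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:msr}]
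Take $w=w_\star$. The size bound follows from Lemmas~\ref{lem:exist}
and~\ref{lem:cert}. Lemma~\ref{lem:subreg} gives (b)$\Rightarrow$(c), and
Lemma~\ref{lem:cert} gives (c)$\Rightarrow$(a). For $u$ near $u_\star$, a zero
$\bar u$ nearest to $u$ is certifying, so $z(\bar u)\in\cZ_\star$. Since
$z(\cdot)$ is locally Lipschitz, subregularity gives \eqref{eq:eb}.

(a)$\Rightarrow$(b). Assume $Q_\star=I$. For $\omega\in\Lambda\cap(0,1)$, put
\[
\cL_\omega=\Pi_\omega(\Null\cA\cap\cF_{\le\omega}),\qquad
\cR_\omega=\Pi_\omega(\Range\cA^*\cap\cF_{\ge\omega}).
\]
A matrix in $\cF_\omega$ is orthogonal to $\cL_\omega$ exactly when it lies in
$\Range\cA^*+\cF_{>\omega}$, that is, when it lies in $\cR_\omega$. Hence
$\cL=\cF_1+\sum_\omega\cL_\omega$ has the orthogonal complement
$\cL^\perp=\cF_0+\sum_\omega\cR_\omega$. Lemma~\ref{lem:exist} gives
$W-X_\star\in\cL$ and $W^{-1}-S_\star\in\cL^\perp$.

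Let $z=(X,y)$ be maximally complementary. By Lemma~\ref{lem:cert}, so is the
limit of the path. Thus $X$ and $S$ have the same ranges as $X_\star$ and
$S_\star$. In particular $X\in\cF_0$ and $S\in\cF_1$, and for small
$\epsilon>0$,
\[
X+\epsilon(W-X_\star)\succ0,\qquad S+\epsilon(W^{-1}-S_\star)\succ0.
\]
Lemma~\ref{lem:center} yields $\widetilde W\succ0$ with
$\widetilde W\in X+\cL$ and $\widetilde W^{-1}\in S+\cL^\perp$.
Set $T=I$, $U^0=X$, and $y^1=y$. For $0<\omega<1$ we have
$\Pi_\omega\widetilde W\in\cL_\omega$ and
$\Pi_\omega\widetilde W^{-1}\in\cR_\omega$. The definitions of these spaces
supply $U^\omega\in\Null\cA\cap\cF_{\le\omega}$ and
$V^\omega=-\cA^*y^\omega\in\cF_{\ge\omega}$ that satisfy \eqref{eq:centered}
with $\widetilde W$. This is a centered zero containing $z$.
\end{proof}

\section{Linear convergence without regularity}\label{sec:linear}

\subsection{Gradient steps on the deflated system}

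Consider the iteration
\begin{equation}\label{eq:grad}
u_{i+1}=u_i-\gamma\,\Phi'(u_i)^*\Phi(u_i).
\end{equation}
With $r^\omega=\cA X^\omega-b^\omega$ and $R^\omega=\Pi_{<\omega}V^\omega$, the
components of $\Phi'(u)^*\Phi(u)$ for $T$, $U^\omega$, and $y^\omega$ are
\[
2\sum_{\omega\in\Lp}(\cA^*r^\omega)TU^\omega+2\sum_{\omega\in\Ld}S^\omega TR^\omega,
\qquad \Pi_{\le\omega}\big(T^\tran(\cA^*r^\omega)T\big),\qquad
-\cA(TR^\omega T^\tran).
\]
A step thus needs $2|\Lp|$ applications of each of $\cA$ and $\cA^*$, and
a number of $n\times n$ matrix products proportional to $|\Lp|$.
Differentiating \eqref{eq:Phi} also gives the explicit bound
\[
\|\Phi'(u)\|\le\ell(u):=L\|T\|_2^2+2\|T\|_2
\Big(L^2\sum_{\omega\in\Lp}\|U^\omega\|^2+\sum_{\omega\in\Ld}\|S^\omega\|^2\Big)^{1/2}.
\]
The following proposition is the usual error-bound argument. We allow errors
in the steps because Section~\ref{sec:all} needs them.

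\begin{proposition}\label{prop:local}
Let $u_\star$ be a centered zero and $\gamma_\star=\ell(u_\star)^{-2}$. There
are $\epsilon,c>0$ and $\rho\in(0,1)$ with the following property. Let
$|\gamma-\gamma_\star|\le\gamma_\star/4$, and let
$u_{i+1}=u_i-\gamma\Phi'(u_i)^*\Phi(u_i)+e_i$. For every $i$ such that
$\Delta_i:=\|u_0-u_\star\|+\sum_{l<i}\|e_l\|\le\epsilon$,
\[
\|u_i-u_\star\|\le c\Delta_i,\qquad
\|\Phi(u_i)\|\le c\Big(\rho^i\|u_0-u_\star\|+\sum_{l<i}\rho^{i-1-l}\|e_l\|\Big).
\]
\end{proposition}
\begin{proof}
Let $d(u)=\dist(u,\Phi^{-1}(0))$. On a small ball around $u_\star$ we have
$\gamma\|\Phi'(u)\|^2\le3/2$ and, by Lemma~\ref{lem:subreg},
$\kappa^{-1}d(u)\le\|\Phi(u)\|\le c\,d(u)$. Take $u$ in this ball, a nearest
zero $\bar u$, and $u^+=u-\gamma\Phi'(u)^*\Phi(u)$. Taylor's formula gives
$\Phi'(u)(u-\bar u)=\Phi(u)+O(d(u)^2)$, so
\[
d(u^+)^2\le\|u^+-\bar u\|^2
\le d(u)^2-\frac\gamma2\|\Phi(u)\|^2+O(d(u)^3)
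\le\Big(1-\frac{3\gamma_\star}{8\kappa^2}+O(d(u))\Big)d(u)^2.
\]
On a smaller ball, of radius $\epsilon_0$, we therefore have
$d(u^+)\le\rho\,d(u)$ and $\|u^+-u\|\le c_1d(u)$, with $\rho\in(0,1)$ and
$c_1$ independent of $\gamma$.

If $u_0,\ldots,u_{i-1}$ lie in this ball, then
$d(u_{l+1})\le\rho\,d(u_l)+\|e_l\|$ for $l<i$. It follows that
\[
d(u_i)\le\rho^i\|u_0-u_\star\|+\sum_{l<i}\rho^{i-1-l}\|e_l\|,
\qquad \sum_{l<i}d(u_l)\le\frac{\Delta_i}{1-\rho}.
\]
Adding up the steps gives $\|u_i-u_\star\|\le c_2\Delta_i$ with
$c_2=1+c_1/(1-\rho)$. For $\epsilon=\epsilon_0/c_2$, the point $u_i$ is again in
the ball, and induction proves both bounds.
\end{proof}

The proposition also describes the effect of inaccurate data. Suppose
\eqref{eq:grad} is evaluated with data within $\delta\le1$ of $(\cA,b,C)$.
Then $e_i=O(\delta)$ while the iterates stay near $u_\star$. By
\eqref{eq:eb}, there is $\epsilon'>0$ such that, for $\gamma$ as above,
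\begin{equation}\label{eq:noise}
\dist(z(u_i),\cZ_\star)\le c(\rho^i+\delta)
\qquad\text{whenever }\|u_0-u_\star\|+i\delta\le\epsilon'.
\end{equation}
Here $\cZ_\star$ is the KKT set of the unperturbed problem. The perturbed SDP
need not even be feasible.

\subsection{The method}

It remains to find $w_\star$ and a starting point near a centered zero.
The method works in stages. Each stage guesses both from the central path and
runs \eqref{eq:grad} for as long as a test is passed. In stage $j$, to
\emph{center at $\nu$} means to run \eqref{eq:bpdhg} with parameter $\nu$
from the origin, for at least $j$ steps and until $\res_\nu\le\nu^3$.
This takes finitely many steps by Section~\ref{sec:path}. The lower bound of
$j$ steps is used only in Section~\ref{sec:all}.

\begin{method}\label{alg}
For $j=1,2,\ldots$, set $\mu=2^{-j}$ and perform the following.
\begin{enumerate}[label=(\roman*)]
\item \textit{Exponents.}
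Center at $\mu$, and write the resulting matrix as
$Q\diag(\lambda_1,\ldots,\lambda_n)Q^\tran$ with $Q$ orthogonal and
$\lambda_1\ge\cdots\ge\lambda_n>0$. Among the fractions in $[0,1]$ with
denominator at most $j^{1/3}$, let $w_i$ be the one nearest to
$\log\lambda_i/\log\mu$, taking the smaller in a tie. Put $q=q(w)$.

\item \textit{Starting point.}
For $i=1,\ldots,q$, put $t_i=(i/q)\mu^{1/q}$ and center at $t_i^q$.
Let $\sum_{l<q}(\widehat X^{[l]},\hat y^{[l]})t^l$ be the polynomial that
interpolates the resulting pairs at the nodes $t_i$. Define $u_0$ by
\[
T=Q,\qquad U^\omega=\Pi_{\le\omega}\big(Q^\tran\widehat X^{[q\omega]}Q\big),
\qquad y^\omega=\hat y^{[q(1-\omega)]},
\]
and set $\gamma=\ell(u_0)^{-2}$.

\item \textit{Gradient steps.}
For $i=0,1,\ldots$, test whether
\begin{equation}\label{eq:test}
\|\Phi_w(u_i)\|\le\Big(\frac{j}{j+1}\Big)^i,\qquad
\|u_i-u_0\|\le\frac12,\qquad
\text{every pivot of $u_i$ is }\succeq j^{-1}I.
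\end{equation}
If so, compute $u_{i+1}$ by \eqref{eq:grad}. Otherwise go to stage $j+1$.
\end{enumerate}
\end{method}

We number all PDHG steps and gradient steps consecutively by $k=1,2,\ldots$.
The \emph{output} $z_k$ is the current pair $(X,y)$ after a PDHG step, and
$z(u)$ after a gradient step.

\subsection{Convergence}

\begin{theorem}[Linear convergence on every SDP with a KKT point]\label{thm:main}
Suppose Assumption~\ref{asp:kkt} holds. Then Algorithm~\ref{alg} has a last
stage, in which the iterates $u_i$ converge R-linearly to a certifying zero.
Consequently, there are a maximally complementary KKT point $z_\infty$ and
constants $c>0$ and $\rho\in(0,1)$ such that
\[
\|z_k-z_\infty\|\le c\rho^k\qquad\text{for all }k.
\]
Each gradient step of the last stage uses at most $(g+1)(g+4)$ applications of
each of $\cA$ and $\cA^*$. The number of further arithmetic operations is at
most an absolute constant times $(g+1)^2(n^3+m)$.
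\end{theorem}
\begin{proof}
\textit{A stage that never ends gives the conclusion.}
Suppose \eqref{eq:test} holds for all $i$ in some stage, whatever its
exponent vector. The iterates are bounded, so
$\|u_{i+1}-u_i\|\le c\|\Phi_w(u_i)\|\le c(j/(j+1))^i$. Hence they converge
R-linearly to a zero of $\Phi_w$. At this zero $\|T-Q\|\le1/2$, so $T$ is
nonsingular, and all pivots are positive definite. The zero is therefore
certifying. Lemma~\ref{lem:cert} gives maximal complementarity and the bound on
$|\Lp|$. The operation count follows, since the pivots can be tested by
Gaussian elimination. Only finitely many steps precede these gradient steps,
so the whole output converges R-linearly.

It remains to exclude that there are infinitely many stages. Suppose there
are, and let $j\to\infty$. Lemma~\ref{lem:accuracy} applies to the pairs
obtained by centering, because their $y$-components lie in $\Range\cA$.

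\textit{The exponents are eventually correct.}
Let $X$ be the matrix computed in (i), and form $D_\mu$ with $w_\star$.
Lemmas~\ref{lem:accuracy} and~\ref{lem:scaling} give
\begin{equation}\label{eq:sandwich}
c^{-1}D_\mu^2\preceq Q_\star^\tran XQ_\star\preceq cD_\mu^2.
\end{equation}
By the Courant--Fischer theorem, $\lambda_i/\mu^{w_{\star,i}}\in[c^{-1},c]$.
Hence $\log\lambda_i/\log\mu=w_{\star,i}+O(1/j)$. For large $j$, each
$w_{\star,i}$ is one of the admissible fractions, and distinct admissible
fractions differ by at least $j^{-2/3}$. So $w=w_\star$ for all large $j$, and
in particular $q$ is eventually constant.

\textit{The starting points approach a centered zero.}
Let $v$ be column $l$ of $Q_\star^\tran Q$. Evaluating \eqref{eq:sandwich}
and the corresponding inequality for the inverses at $v$ gives
\[
\sum_i\mu^{w_i}v_i^2\le c\mu^{w_l},\qquad
\sum_i\mu^{-w_i}v_i^2\le c\mu^{-w_l}.
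\]
Thus $v_i\to0$ whenever $w_i\ne w_l$. Along a subsequence of the stages,
$Q\to Q_\star O$ with $O$ orthogonal and block diagonal.

By analyticity and Lemma~\ref{lem:accuracy}, the pair computed at the node
$t_i$ equals $\sum_{l<q}(X^{[l]},y^{[l]})t_i^l+O(\mu)$. In the variable
$t/\mu^{1/q}$ the nodes are fixed. Inverting their Vandermonde matrix gives
\[
(\widehat X^{[l]},\hat y^{[l]})-(X^{[l]},y^{[l]})=O(\mu^{1-l/q})\to0
\qquad(0\le l<q).
\]
Along the subsequence, $u_0$ therefore converges to the centered zero $u_\star$
of Lemma~\ref{lem:exist}, and $\gamma\to\ell(u_\star)^{-2}$.

\textit{Late stages never end.}
Apply Proposition~\ref{prop:local} with $e_i=0$. For large $j$ in the
subsequence and all $i$,
\[
\|u_i-u_\star\|\le c\|u_0-u_\star\|,\qquad
\|\Phi(u_i)\|\le c\rho^i\|u_0-u_\star\|,
\]
where $c$ and $\rho$ do not depend on $j$. Now $\|u_0-u_\star\|\to0$, the
pivots of $u_\star$ are positive definite, and $j/(j+1)\ge\rho$ eventually.
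So \eqref{eq:test} holds for all $i$ once $j$ is large. This contradicts the
assumption that every stage ends.
\end{proof}

Under strict complementarity ($g=0$), a gradient step of the last stage needs
at most four applications of each of $\cA$ and $\cA^*$. In general, the bound
on their number depends on $g$ alone. The integer $q$ may be large, but it
affects only the finitely many steps before the linear regime.

\section{The sublinear example revisited}\label{sec:example}

Write $E_{ij}=(e_ie_j^\tran+e_je_i^\tran)/2$, where $e_i$ are the unit vectors.
The SDP of \cite[Example~6.1]{Jia26} is
\[
\text{minimize } X_{33}\qquad\text{subject to }
X_{11}=1,\quad X_{22}+X_{13}=0,\quad X\in\symm^3_+.
\]
Its only KKT point is $(E_{11},0)$, with slack $E_{33}$, so $g=1$.
Near this point there are pairs with $X=vv^\tran$,
$v=(1,\alpha,-\alpha^2)$, whose KKT residual is $O(\alpha^3)$, although
$X_{12}=\alpha$. PDHG creeps along this curve \cite[Theorem~6.2]{Jia26}.

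Take $w=(0,\frac12,1)$, so that $\Lambda=\{0,\frac14,\frac12,\frac34,1\}$. Set
\[
T=I,\qquad U^0=E_{11},\qquad U^{1/2}=\tfrac1{\sqrt2}(E_{22}-2E_{13}),\qquad
y^{1/2}=(0,-\sqrt2),
\]
and let the other variables be zero. Then $V^{1/2}=\sqrt2(E_{22}+E_{13})$ and
$V^1=E_{33}$. This is a centered zero, with
\[
W=\begin{bmatrix}1&0&-1/\sqrt2\\0&1/\sqrt2&0\\-1/\sqrt2&0&3/2\end{bmatrix},
\qquad
W^{-1}=\begin{bmatrix}3/2&0&1/\sqrt2\\0&\sqrt2&0\\1/\sqrt2&0&1\end{bmatrix}.
\]
At a nearby point with $T=I+\xi$, we have to first order
\[
X^0_{12}=\xi_{21},\qquad V^1_{23}=\xi_{32},\qquad
V^{1/2}_{12}=\sqrt2\,\xi_{21}+\xi_{32}/\sqrt2.
\]
The last two quantities are components of $\Phi$, and together they determine
the first. The deflated residual thus detects $X_{12}$ at first order, while
the KKT residual on the curve detects it only at third order.

The example also illustrates \eqref{eq:noise}. Every feasible $X$ satisfies
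$X_{33}\ge X_{13}^2=X_{22}^2\ge X_{12}^4$, with equality on the curve. If the
objective is perturbed to $X_{33}-\delta X_{12}$, the exact solution of the
perturbed SDP has $X_{12}=(\delta/4)^{1/3}$. In contrast, the iteration
\eqref{eq:grad} with the same perturbed data, started near the zero above,
comes within $O(\delta)$ of the unperturbed solution in $O(\log(1/\delta))$
steps as $\delta\downarrow0$.

\section{SDPs without a KKT point}\label{sec:all}

We now drop Assumption~\ref{asp:kkt} for \eqref{eq:sdp}. Let
$p_\star\in[-\infty,+\infty]$ be the primal optimal value. Following
\cite{LMT21}, two rounds of facial reduction turn an SDP with finite $p_\star$
into one with a KKT point. The difficulty is that each round produces the data
of the next problem only in the limit, and optimal values can be discontinuous
in the data. We first show that Algorithm~\ref{alg} can work with such data.

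\subsection{Linearly convergent data}

\begin{proposition}\label{prop:inexact}
Let $(\cA,b,C)$ have a KKT point and satisfy $\|\cA\|\le L$. Suppose
Algorithm~\ref{alg} performs step $k$, and the computations between steps $k-1$
and $k$, with data within $c\beta^k$ of $(\cA,b,C)$, where $\beta\in(0,1)$.
Then $z_k$ still converges R-linearly to a maximally complementary KKT point
for $(\cA,b,C)$. The constants $c$ and $\beta$ need not be known.
\end{proposition}
\begin{proof}
Throughout, $\res_\nu$, $\Phi$, and the central path refer to the exact data.

\textit{Centering.}
The smoothed projection in \eqref{eq:bpdhg} is a proximal map, hence
nonexpansive. A computed step from $z$ therefore differs from the exact step by
at most $c\beta^k(1+\|z\|)$, uniformly in $\nu\le1$. The exact step is
nonexpansive in the $P$-norm and fixes $z_\nu=(X(\nu),y(\nu))$, which is bounded
uniformly in $\nu$. So step $k$ multiplies $1+\|z-z_\nu\|_P$ by at most
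$1+c\beta^k$. The iterates of all centering runs are thus uniformly bounded, and
the errors are $O(\beta^k)$. By Section~\ref{sec:path}, $\res_\nu$ would tend to
zero along an infinite run. The computed residual differs from it by
$O(\beta^k)$, so every run terminates.

\textit{A stage that never ends.}
Here the first part of the proof of Theorem~\ref{thm:main} applies. The steps
decay geometrically. Since the data converge, the limit is a certifying zero of
the exact $\Phi$.

\textit{Finiteness of the number of stages.}
Suppose there are infinitely many. Stage $j$ begins after at least $j(j-1)/2$
steps, so the data errors in it sum to $O(\delta_j)$, where
$\delta_j=\beta^{j(j-1)/2}$. Every pair returned by centering at $\nu$ in this
stage satisfies
\[
\res_\nu(X,y)+\dist(y,\Range\cA)\le\nu^3+O(\delta_j).
\]
Since $\delta_j=o(2^{-3j})$, Lemma~\ref{lem:accuracy} applies in (i), and
$w=w_\star$ for large $j$ as before. Then $q$ is fixed and
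$t_i^q\ge q^{-q}2^{-j}$, so the lemma applies in (ii) as well. As in the proof
of Theorem~\ref{thm:main}, along a subsequence $u_0$ tends to a centered zero
$u_\star$, and $\gamma\to\ell(u_\star)^{-2}$.

As long as the test is passed, the gradient iterates stay in a fixed bounded
set. The errors in the $i$th gradient step, residual, and pivots are then
$O(\delta_j\beta^i)$. Take $\rho$ from Proposition~\ref{prop:local} and fix
$\tilde\rho\in(\max\{\rho,\beta\},1)$. If $j$ is large and
$u_0,\ldots,u_{i-1}$ pass the test, that proposition gives
\[
\|u_i-u_\star\|\le c(\|u_0-u_\star\|+\delta_j),\qquad
\|\Phi(u_i)\|\le c\tilde\rho^{\,i}(\|u_0-u_\star\|+\delta_j),
\]
with $c$ independent of $i$ and $j$. For large $j$ in the subsequence, $u_i$
therefore passes the test too. By induction the stage never ends, a
contradiction.
\end{proof}

\subsection{The optimal value}

For a symmetric matrix $M$, let $\pi_k(M)$ be the orthogonal projector onto
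the span of the eigenvectors with eigenvalues above $1/k$. Suppose
$M_k\to M\succeq0$ R-linearly. For large $k$, exactly $\rank M$ eigenvalues of
$M_k$ exceed $1/k$, and they are separated from the others by a fixed gap.
Hence $\pi_k(M_k)$ converges R-linearly to the projector onto $\Range M$.

For orthogonal projectors $J,J'\in\symm^n$, define
\[
\cA_JX=\cA(JXJ),\qquad C_J=JCJ,\qquad
\cB_{J'}\begin{bmatrix}Y_{11}&Y_{12}\\Y_{21}&Y_{22}\end{bmatrix}
=Y_{11}-Y_{22}+J'Y_{22}J',
\]
where the last map acts on $\symm^{2n}$. For $Y\in\symm^{n+1}$, write $X$ for
its leading block of order $n$ and $x$ for its last diagonal entry.
We run three copies of Algorithm~\ref{alg}. At time $k$, each takes its $k$th
step, in the following order.
\begin{enumerate}
\item The first has order $n+1$, zero objective, zero right-hand side, and
operator $Y\mapsto\cA X-xb$. From its primal output $(X_k,x_k)$, form
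$J_k=\pi_k(X_k)$.
\item The second has order $n+1$, zero objective, zero right-hand side, and
operator $Y\mapsto(\cA_{J_k}X,\,-\ip{C_{J_k}}{X}-x)$. From its dual output
$(y'_k,\zeta_k)\in\R^m\times\R$, form
$J'_k=\pi_k(\zeta_kC_{J_k}-\cA_{J_k}^*y'_k)$.
\item The third has order $2n$ and data
$(\cA_{J_k}\cB_{J'_k},\,b,\,\cB_{J'_k}^*C_{J_k})$. Its dual output is $y''_k$.
\end{enumerate}
All three operators have norm at most $2L+\|b\|+\|C\|+1$. This number takes the
place of $L$ in the three runs. The estimate of the optimal value is
\[
p_k=\begin{cases}
+\infty&\text{if }x_k\le1/k,\\
-\infty&\text{if }x_k>1/k\text{ and }\zeta_k\le1/k,\\
b^\tran y''_k&\text{otherwise.}
\end{cases}
\]

\begin{theorem}[The optimal value of an arbitrary SDP]\label{thm:all}
Let $(\cA,b,C)$ be arbitrary. If $p_\star=\pm\infty$, then $p_k=p_\star$ for
all sufficiently large $k$. If $p_\star$ is finite, there are $c>0$ and
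$\rho\in(0,1)$ such that $|p_k-p_\star|\le c\rho^k$ for all sufficiently
large~$k$.
\end{theorem}
\begin{proof}
We use conic duality in the following form \cite[Section~31]{Roc70}. Suppose a
linear program over a closed convex cone has finite value, and has a feasible
point whose conic variable lies in the relative interior of the cone. Then its
dual has the same value and attains it.

\textit{The first run.}
In an SDP with zero objective and zero right-hand side, the origin is feasible,
and every primal--dual feasible pair is a KKT point. By Theorem~\ref{thm:main},
the primal output converges R-linearly to a feasible $Y_\infty$ of maximal range,
with blocks $X_\infty$ and $x_\infty$. Hence $J_k$ converges R-linearly to the
projector $J$ onto $\Range X_\infty$.

If $X$ is feasible in \eqref{eq:sdp}, then $\diag(X,1)$ is feasible in the first
problem, and so $\diag(X,1)\preceq tY_\infty$ for some $t>0$. Thus $x_\infty=0$
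implies $p_\star=+\infty$. In that case $x_k\le1/k$ eventually, and we are done.

Suppose $x_\infty>0$, so that $x_k>1/k$ eventually. Then $X_\infty/x_\infty$ is
feasible in \eqref{eq:sdp}, and every feasible $X$ satisfies $X=JXJ$. The
\emph{reduced} SDP with data $(\cA_J,b,C_J)$ therefore has primal value
$p_\star$. It has the positive definite feasible point
$X_\infty/x_\infty+I-J$. By duality, $p_\star=-\infty$ if the reduced dual is
infeasible. Otherwise $p_\star$ is finite and is attained in the reduced dual.

\textit{The second run.}
Its data converge R-linearly. In the limit problem, the slack of $(y,\zeta)$ is
$\diag(\zeta C_J-\cA_J^*y,\,\zeta)$. By Proposition~\ref{prop:inexact},
$(y'_k,\zeta_k)$ converges R-linearly to a dual feasible point
$(y'_\infty,\zeta_\infty)$ whose slack has maximal range. As above,
$\zeta_\infty=0$ exactly when the reduced dual is infeasible. In that case
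$p_k=-\infty=p_\star$ eventually.

Suppose $\zeta_\infty>0$. Then $y'_\infty/\zeta_\infty$ is feasible in the
reduced dual, and its slack $S_\infty$ has maximal range among feasible slacks.
Moreover, $J'_k$ converges R-linearly to the projector $J'$ onto that range.

\textit{The third run.}
Its data converge R-linearly to $(\cA_J\cB_{J'},b,\cB_{J'}^*C_J)$. We show that
this limit problem has a KKT point and value $p_\star$.

All feasible slacks of the reduced dual lie in the cone
$\cK=\{S\succeq0\mid S=J'SJ'\}$, and $S_\infty$ lies in its relative interior.
By duality, the problem
\begin{equation}\label{eq:relaxed}
\text{minimize }\ip{C_J}{X}\qquad\text{subject to }\cA_JX=b,\quad
X\in\cK^*=\{X\mid J'XJ'\succeq0\}
\end{equation}
has value $p_\star$ and attains it. Next, $\cB_{J'}(\symm^{2n}_+)=\cK^*$.
One inclusion follows from $J'(\cB_{J'}Y)J'=J'Y_{11}J'$. For the other, a given
$X\in\cK^*$ is the image of
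\[
\diag\big(J'XJ'+t(I-J'),\ J'XJ'-X+tI\big),
\]
which is positive semidefinite for large $t$. The primal limit problem is thus
a reformulation of \eqref{eq:relaxed}, and it attains the value $p_\star$.

An optimal $y$ of the reduced dual, with slack $S\in\cK$, has slack
$\cB_{J'}^*S=\diag(S,J'SJ'-S)=\diag(S,0)$ in the limit problem. It is dual
feasible there, with value $p_\star$. Hence the limit problem has a KKT point.
By Proposition~\ref{prop:inexact}, $y''_k$ converges R-linearly to a dual
optimal solution. Since $p_k=b^\tran y''_k$ eventually, the proof is complete.
\end{proof}

The proof also shows that, whenever the primal problem is feasible, $X_k/x_k$ is
eventually defined and converges R-linearly to a feasible point of maximum rank.
The theorem does not provide a finite test for feasibility, because the method
does not know when it has reached its last stage.

\section{Conclusion}\label{sec:conclusion}

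The failure of metric subregularity that slows PDHG is a defect of the usual KKT
system, and it can be repaired. Every SDP with a KKT point has a deflated system
of polynomial size that satisfies a local Lipschitz error bound. A first-order
method can find such a system and converge R-linearly to a maximally
complementary solution. Because the error bound is Lipschitz, runs of the method
can be chained, and this gives a linear rate for the optimal value of every SDP
whose value is finite.

Three questions remain. The first is to bound the subregularity constant of
$\Phi$, and the index of the last stage, by natural condition measures.
The second is whether the exponents and a starting point can be recovered from
the iterates of \eqref{eq:pdhg}. This would avoid the accurate centering in
Algorithm~\ref{alg}, which is likely to dominate its cost. The third is whether
subregularity can be restored by a \emph{convex} reformulation of polynomial
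size, built without knowledge of a solution. PDHG could then be applied to it
unchanged.

\end{document}
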